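# Sharp prophet inequalities for one distribution and all horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sharp difference-type prophet inequalities for independent identically distributed random variables, the least favorable distribution changes with the horizon. We ask how much regret one fixed distribution can cause over all horizons together. For distributions on $[0,1]$ we prove that the regrets $\mathcal A_n$ of the optimal stopping rules satisfy $\sum_n\mathcal A_n/n\le\gamma$, where $\gamma$ is Euler's constant. The best constant for the first $N$ terms is $\gamma-2\pi^2/\ln^2N+O(1/\ln^3N)$. For single threshold rules the best constant is unbounded: it equals $\ln\ln\ln N+\gamma-1+o(1)$ with random tie-breaking and $\ln\ln\ln N+\gamma+o(1)$ without it. For any fixed number $k$ of thresholds, the triple logarithm is replaced by the $(2k+1)$-fold one. We also characterize the sequences that the regret of a fixed distribution on $[0,1]$ can eventually dominate. For a positive sequence $\epsilon_n\downarrow0$, the criterion is convergence of $\sum\epsilon_n/n$ for optimal rules and of $\sum\epsilon_n/(n\ln\ln(1/\epsilon_n))$ for single threshold rules. For non-negative random variables with bounded variance, the two classes of rules have the same criterion.

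## 1 Introduction

A prophet inequality bounds what a decision maker loses by selecting from a random sequence without seeing its future. Sharp bounds are established horizon by horizon, and nature is allowed a new distribution each time. Often, however, the distribution of offers is a stable feature of a market, while the number of offers varies. This paper determines how large the losses can be when one distribution has to serve for every horizon.

**Optimal stopping.** Let $X_1,X_2,\ldots$ be non-negative, integrable, independent and identically distributed (iid) random variables with known distribution function $F$. For a horizon $n$, let $\mathscr T_{\rm all}$ be the class of all, possibly randomized, stopping times with values in $\{1,\ldots,n\}$. The *regret* of a class $\mathscr T\subseteq\mathscr T_{\rm all}$ is
$$
\mathcal A_n(\mathscr T;F):=M_n(F)-\sup_{\tau\in\mathscr T}\mathbb EX_\tau,\qquad M_n(F):=\mathbb E\max_{1\le t\le n}X_t .
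$$
By backward induction (Chow, Robbins & Siegmund 1971), the optimal reward in $\mathscr T_{\rm all}$ is $v_n$, where
$$
v_0=0,\qquad v_j=\mathbb E(X_1\vee v_{j-1}),\quad j\ge1. \tag{1.1}
$$
It is attained by stopping at the first $t$ with $X_t\ge v_{n-t}$.

**Threshold rules.** A threshold rule is specified by pairs $(\theta_t,p_t)\in[0,\infty]\times[0,1]$, $1\le t\le n-1$. At time $t$ it stops if $X_t>\theta_t$. If $X_t=\theta_t$, it stops with probability $p_t$, using an independent coin. If it reaches time $n$, it takes $X_n$.

Let $\mathscr T^k_{\rm s,r}$ consist of the rules that use at most $k$ different pairs, and let $\mathscr T^k_{\rm s}$ be the subclass with all $p_t\in\{0,1\}$. For $k=1$ we obtain the single threshold rules with and without randomization, denoted $\mathscr T_{\rm s,r}$ and $\mathscr T_{\rm s}$. The thresholds may always depend on $n$ and $F$.

**Prophet inequalities for a fixed horizon.** Let $\mathcal F_{[0,1]}$ be the family of distributions on $[0,1]$. Hill & Kertz (1982) found the maximum of $\mathcal A_n(\mathscr T_{\rm all};F)$ over this family; it is about $0.111$ for $n=10{,}000$. Goldenshluger, Malinovsky & Zeevi (2024) expressed the corresponding maximum for $\mathscr T_{\rm s,r}$ as the value of a zero-sum game on the unit square. Their computations gave about $0.17$, so that a single threshold raises the worst-case regret by a moderate factor. Kleiner (2026) solved this game and showed that its values increase to $0.17363\ldots$.

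For the ratio of the reward to $M_n(F)$, the limiting single threshold constant is $1/2$ without randomization (Samuel-Cahn 1984) and $1-1/e$ with it (Ehsani et al. 2018, Goldenshluger et al. 2024). Ratio-type inequalities for $k$ thresholds were studied by Perez-Salazar, Singh & Toriello (2022).

**Prophet inequalities for all horizons.** The least favorable distributions in these results depend strongly on $n$. In Kleiner's solution, for instance, the largest value has probability of order $1/n$. For a fixed $F\in\mathcal F_{[0,1]}$ the regret tends to zero, and the inequalities above do not say how long it can remain large. We therefore study the *cumulative regret*
$$
\mathcal S_N(\mathscr T;F):=\sum_{n=1}^N\frac{\mathcal A_n(\mathscr T;F)}{n},\qquad 
\mathcal S_N^*(\mathscr T):=\sup_{F\in\mathcal F_{[0,1]}}\mathcal S_N(\mathscr T;F),\qquad 1\le N\le\infty .
$$
The weights $1/n$ give equal importance to each order of magnitude of the horizon. For finite $N$, up to normalization, this is the prophet game in which nature chooses $F$ first, and the horizon is then drawn with probability proportional to $1/n$ and announced. Adding up the sharp fixed-horizon inequalities gives only $\mathcal S_N^*=O(\ln N)$.

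We also ask which rates of regret are possible. A non-negative sequence $\{\epsilon_n\}$ is called *sustainable* for a class of rules $\mathscr T$ and a family of distributions $\mathcal F$ if there is one $F\in\mathcal F$ such that
$$
\mathcal A_n(\mathscr T;F)\ge\epsilon_n\quad\text{for all sufficiently large }n .
$$
The same distinction between minimax bounds and bounds realized by a single distribution is familiar in statistical learning; see Antos & Lugosi (1998). We are not aware of earlier work on either question for the prophet's regret.

**Main contributions.** For iid random variables in $[0,1]$, we show that $\mathcal S_\infty^*(\mathscr T_{\rm all})$ is Euler's constant, and we find the leading correction for finite $N$. For every fixed number of thresholds we determine $\mathcal S_N^*$ up to an additive $o(1)$. It tends to infinity, so the comparison with optimal rules is qualitatively different from the one at a fixed horizon. We then give necessary and sufficient conditions for an arbitrary sequence to be sustainable. These conditions cover optimal rules and single threshold rules, under either bounded support or bounded variance. None of the results assumes continuity of $F$ or regularity of its tail.

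**Notation.** We write $\ln_j$ for the $j$ times iterated natural logarithm, $\log_2$ for the binary logarithm, and $\delta_q$ for the unit mass at $q$. The quantile function is $F^{\leftarrow}(u):=\inf\{x\ge0:F(x)\ge u\}$. We put $H_j:=\sum_{i=1}^j1/i$ and $H_0:=0$. With $\gamma=0.5772\ldots$, we use the standard relations
$$
H_{j-1}\le\ln j+\gamma-\frac1{2j},\qquad H_{j-1}=\ln j+\gamma+O(1/j),\qquad j\ge1. \tag{1.2}
$$

**Organization.** Section 2 gives the representation of the regret used in the paper. Section 3 discusses earlier results for fixed distributions. The main results are stated in Sections 4–6 and proved in Section 7.

## 2 Threshold stopping rules

Goldenshluger et al. (2024) base their game on the linearity of the regret in the quantile function. We need this representation for time-dependent thresholds, together with a bound for rules without randomization.

Associate with $F$ the measure $\mu$ on $(0,1]$ given by
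$$
\mu((u,1])=F^{\leftarrow}(1-u),\qquad0<u<1 .
$$
Every measure with $\int q\,\mu({\rm d}q)<\infty$ arises in this way. Moreover, $F\in\mathcal F_{[0,1]}$ if and only if the total mass of $\mu$ is at most one. We may take $X_t=\mu((U_t,1])$, where the $U_t$ are iid uniform on $(0,1)$.

For $a=(a_1,\ldots,a_{n-1})\in[0,1]^{n-1}$ put $a_n:=1$, $\tau_a:=\min\{t:U_t<a_t\}$ and $U_*:=\min_{t\le n}U_t$. Define
$$
K_n(a,q):=\mathbb P\{U_*<q\le U_{\tau_a}\},\qquad \bar K_n(a,q):=\mathbb P\{U_*<q\le a_{\tau_a}\}.
$$
Clearly,
$$
0\le K_n(a,q)\le\bar K_n(a,q)\le1-(1-q)^n\le\min\{1,nq\}. \tag{2.1}
$$

**Lemma 1. (Regret kernels)** *One has*
$$
\mathcal A_n(\mathscr T_{\rm all};F)=\inf_a\int K_n(a,q)\,\mu({\rm d}q). \tag{2.2}
$$
*The same formula holds for $\mathscr T^k_{\rm s,r}$, with the infimum over vectors $a$ having at most $k$ different entries. If such a vector satisfies $0<a_1\le\cdots\le a_{n-1}$, then*
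$$
\mathcal A_n(\mathscr T^k_{\rm s};F)\le\int\bar K_n(a,q)\,\mu({\rm d}q). \tag{2.3}
$$

*Proof.* Given a threshold rule, let $a_t=\mathbb P\{X_t>\theta_t\}+p_t\mathbb P\{X_t=\theta_t\}$. Conditionally on $X_t$, the event $\{U_t<a_t\}$ has probability $1$, $p_t$ or $0$ according as $X_t$ is above, at or below $\theta_t$. Hence the rule has the same reward as $\tau_a$. Every vector $a$ is obtained in this way, and the optimal rule is a threshold rule. Since $\max_tX_t-X_{\tau_a}=\mu((U_*,U_{\tau_a}])$, Fubini's theorem gives the first two assertions.

For (2.3), put $\theta_t=\mu((a_t,1])$ and $\tau=\min\{t:X_t\ge\theta_t\}$. Then $\tau\in\mathscr T^k_{\rm s}$ and $\tau\le\tau_a$. The thresholds are non-increasing, so $X_\tau\ge\theta_{\tau_a}$. Therefore $\max_tX_t-X_\tau\le\mu((U_*,a_{\tau_a}])$. ∎

If all entries of the vector equal the same number $a$, then
$$
K_n(a,q)=\begin{cases}1-(1-q)^n-[1-(1-a)^n]\,q/a,&q\le a,\\[1mm] (1-q)\big[(1-a)^{n-1}-(1-q)^{n-1}\big],&q>a.\end{cases} \tag{2.4}
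$$
This is the payoff kernel $A(1-a,1-q)$ of Goldenshluger et al. (2024). In their game the measure $\mu$ is played against one such kernel. Here it is played against the kernels of all horizons.

## 3 Discussion

Two lines of work treat a fixed distribution and a growing horizon. Both obtain conclusions for every large $n$ by restricting the distribution.

### 3.1 Results of Braun, Buttkus & Kesselheim (2021)

For distributions with monotone hazard rate, these authors show that time-dependent thresholds earn a fraction $1-O(1/\ln n)$ of $M_n(F)$, while a single threshold earns a fraction $1-O(\ln_3n/\ln n)$. Both orders are attained by the exponential distribution. Thus a triple logarithmic gap between the two classes is already present in their work.

We use two of their choices: the acceptance probability $1/(n-t+1)$ at time $t$, and a constant acceptance probability that exceeds $1/n$ by a double logarithmic factor. Lemma 3 below refines their analysis of the exponential distribution to the constant term, and extends it to $k$ thresholds and to geometric distributions. Our upper bounds concern sums over horizons and hold for every distribution on $[0,1]$.

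### 3.2 Extreme value literature

Kennedy & Kertz (1991) derived the asymptotics of $v_n$ when $F$ lies in the domain of attraction of an extreme value law. Correa, Pizarro & Verdugo (2021) treated single threshold rules under the same assumption; see also Livanos & Mehta (2024).

The standard exponential distribution indicates where our constant comes from. In this case (1.1) reads $v_{n+1}=v_n+e^{-v_n}$, so $v_n=\ln n+o(1)$, whereas $M_n(F)=H_n$. The regret therefore tends to $\gamma$. Truncating this distribution at $\ln N$ and rescaling it to $[0,1]$ spreads a regret of about $\gamma/\ln N$ over the horizons up to $N$. Theorem 1 shows that no distribution on $[0,1]$, however irregular, has cumulative regret above $\gamma$.

## 4 Sharp constants for the cumulative regret

We begin with the class of all stopping rules.

**Theorem 1. (Optimal stopping rules)**

(i) *For every $F\in\mathcal F_{[0,1]}$,*
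$$
\sum_{n=1}^\infty\frac{\mathcal A_n(\mathscr T_{\rm all};F)}{n}\le\gamma . \tag{4.1}
$$

(ii) *As $N\to\infty$,*
$$
\mathcal S_N^*(\mathscr T_{\rm all})=\gamma-\frac{2\pi^2}{(\ln N)^2}+O\Big(\frac1{(\ln N)^3}\Big). \tag{4.2}
$$
*In particular, the constant in (4.1) is sharp.*

**Remark 1.** No uniform bound holds if the weights $1/n$ are multiplied by a sequence tending to infinity. Indeed, by Lemma 4 below, for each $j\ge1$ some distribution on $[0,1]$ has regret at least $1/200$ at all horizons $2^j\le n<2^{j+1}$.

**Remark 2.** Formula (4.2) parallels a theorem of de Bruijn (1963): the best constant in Carleman's inequality for $N$ terms is $e-2\pi^2e/(\ln N)^2+O((\ln N)^{-3})$. We borrow his idea of estimating the time that a differential equation needs to pass a near-equilibrium. The distribution in our lower bound has atoms at its own optimal values $v_j$, a device that goes back to Hill & Kertz (1982).

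Inequality (4.1) has no counterpart for rules with a fixed number of thresholds.

**Theorem 2. (Rules with $k$ thresholds)** *For every fixed $k\ge1$, as $N\to\infty$,*
$$
\mathcal S_N^*(\mathscr T^k_{\rm s,r})=\ln_{2k+1}N+\gamma-1+o(1),\qquad
\mathcal S_N^*(\mathscr T^k_{\rm s})=\ln_{2k+1}N+\gamma+o(1). \tag{4.3}
$$

Thus each additional threshold applies two more logarithms to the leading term. Random tie-breaking lowers the worst-case cumulative regret by exactly one in the limit, whatever the value of $k$.

## 5 Characterization of sustainable sequences

For a non-negative sequence $\{\epsilon_n\}$ put
$$
\bar\epsilon_j:=\max\{\epsilon_n:2^j\le n<2^{j+1}\},\qquad j\ge0 .
$$
For $z>0$ and $r\ge2$, let $\mathcal N(z,r)$ be the least number of intervals of the form $[b,rb]$, $b\ge1$, that cover the set $\{n:\epsilon_n>z\}$. This number is infinite if the set is infinite.

**Theorem 3. (Sustainable sequences under bounded support)** *Let $\{\epsilon_n\}$ be any non-negative sequence.*

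(i) *It is sustainable for $\mathscr T_{\rm all}$ and $\mathcal F_{[0,1]}$ if and only if $\sum_j\bar\epsilon_j<\infty$.*

(ii) *It is sustainable for $\mathscr T_{\rm s,r}$ and $\mathcal F_{[0,1]}$ if and only if*
$$
\int_0^1\mathcal N\big(z,\,2+\ln(1/z)\big)\,{\rm d}z<\infty . \tag{5.1}
$$
*The same criterion holds for $\mathscr T_{\rm s}$.*

**Remark 3.** We have $\mathcal N(z,2)\le\#\{j:\bar\epsilon_j>z\}\le2\mathcal N(z,2)$. Hence the condition in (i) is equivalent to $\int_0^1\mathcal N(z,2)\,{\rm d}z<\infty$, and the two criteria differ only in the length of the covering intervals. Roughly speaking, a mass of order $z$ in $\mu$ causes regret $z$ on a range of horizons $[b,2b]$ against optimal rules. Against single threshold rules it does so on $[b,\,b\ln(1/z)]$.

For monotone sequences the criteria become series tests.

**Corollary 1. (Tests for monotone rates)** *Let $\epsilon_n\in(0,e^{-2})$ decrease to zero, and consider the family $\mathcal F_{[0,1]}$. The sequence is sustainable for $\mathscr T_{\rm all}$ if and only if $\sum_n\epsilon_n/n<\infty$. It is sustainable for $\mathscr T_{\rm s,r}$, or for $\mathscr T_{\rm s}$, if and only if*
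$$
\sum_{n}\frac{\epsilon_n}{n\ln\ln(1/\epsilon_n)}<\infty .
$$

*Proof.* The first claim follows from Theorem 3(i) by Cauchy condensation.

For the second, write $\{n:\epsilon_n>z\}=\{1,\ldots,n(z)\}$. An optimal cover is the greedy one, with left endpoints $b_0=1$ and $b_{i+1}=\lfloor rb_i\rfloor+1$. These satisfy $r^i\le b_i\le2r^i$. Hence $\mathcal N(z,r)=H_{n(z)}/\ln r+O(1)$, uniformly in $z$ and $r\ge2$. By Fubini's theorem, (5.1) is equivalent to
$$
\sum_n\frac1n\int_0^{\epsilon_n}\frac{{\rm d}z}{\ln(2+\ln(1/z))}<\infty .
$$
The inner integral is asymptotic to $\epsilon_n/\ln\ln(1/\epsilon_n)$. ∎

For example, let $\epsilon_n=1/[\ln n\cdot\ln_2n\cdot(\ln_3n)^\alpha]$ for large $n$. This sequence is sustainable against optimal rules exactly when $\alpha>1$, and against single threshold rules exactly when $\alpha>0$. Taking $\alpha=1$ gives one distribution on $[0,1]$ with $\mathcal S_\infty(\mathscr T_{\rm s,r};F)=\infty$. We do not obtain an analogue of Theorem 3(ii) for $k\ge2$ thresholds.

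## 6 Distributions with bounded variance

Let $\mathcal F_\sigma$ be the family of distributions on $[0,\infty)$ with variance at most $\sigma^2$. On this family the regret of the optimal rule is at most $\frac12\sigma\sqrt{n-1}$ (Kennedy & Kertz 1997). Goldenshluger et al. (2024) evaluate the worst-case single threshold regret numerically. Here the separation found in Section 5 disappears.

**Theorem 4. (Sustainable sequences under bounded variance)** *Let $\sigma>0$, and let $\mathscr T$ be any of $\mathscr T_{\rm all}$, $\mathscr T^k_{\rm s,r}$, $\mathscr T^k_{\rm s}$. A non-negative sequence $\{\epsilon_n\}$ is sustainable for $\mathscr T$ and $\mathcal F_\sigma$ if and only if $\sum_j2^{-j}\bar\epsilon_j^{\,2}<\infty$.*

In particular, one distribution with finite variance can keep the regret above $\sqrt n/(\ln n)^\alpha$ for all large $n$ if and only if $\alpha>1/2$.

## 7 Proofs of main results

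### 7.1 Proof of Theorem 1

In this subsection we omit $\mathscr T_{\rm all}$ from the notation. Put $q(x):=1-F(x)$, $d_j:=v_j-v_{j-1}$ and $I_j:=[v_{j-1},v_j)$. Then (1.1) is equivalent to
$$
d_{j+1}=\int_{v_j}^\infty q(x)\,{\rm d}x,\qquad j\ge0. \tag{7.1}
$$

**Lemma 2.** *Let $F$ be supported on $[0,b]$ and have an atom at $b>0$. Then the intervals $I_j$, $j\ge1$, partition $[0,b)$. For every sequence $w_j=O(j)$ with $w_0=0$,*
$$
\mathcal S_\infty(F)=\sum_{j=1}^\infty\int_{I_j}\Phi_j(q(x))\,{\rm d}x,\qquad
\Phi_j(q):=H_{j-1}+\ln q-w_jq+w_j-w_{j-1}. \tag{7.2}
$$

*Proof.* Let $p$ be the mass of the atom. Then $q\ge p$ on $[0,b)$, and (7.1) gives $b-v_j\le b(1-p)^j$. This proves the first claim and the absolute convergence of all series below. We have
$$
\mathcal A_n(F)=(b-v_n)-\int_0^b(1-q(x))^n\,{\rm d}x .
$$
Since $\sum_n(b-v_n)/n=\sum_jd_jH_{j-1}$ and $\sum_n(1-q)^n/n=-\ln q$, formula (7.2) holds for $w\equiv0$.

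By (7.1), $\int_{I_j}q(x)\,{\rm d}x=d_j-d_{j+1}$. The terms of (7.2) that contain $w$ therefore add up to $\sum_j(w_jd_{j+1}-w_{j-1}d_j)=0$. ∎

**Proof of statement (i).** Fix $N<\infty$ and $F\in\mathcal F_{[0,1]}$. Let $b=F^{\leftarrow}(1-\frac1{2N})$, and let $F_b$ be the distribution of $X_1\wedge b$. It has an atom of mass at least $1/(2N)$ at $b$.

Since $q(x)\le1/(2N)$ for $x\ge b$, we have $M_n(F)\le M_n(F_b)+n(1-b)/(2N)$. Truncation cannot increase the optimal reward, so
$$
\mathcal S_N(F)\le\mathcal S_\infty(F_b)+\tfrac12(1-b). \tag{7.3}
$$
If $b=0$, the first term vanishes. Otherwise apply Lemma 2 to $F_b$ with $w_j=j$. By (1.2),
$$
\Phi_j(q)=(H_{j-1}-\ln j)+(\ln(jq)-jq+1)\le\gamma .
$$
Thus $\mathcal S_N(F)\le\gamma b+\frac12(1-b)\le\gamma$, and (4.1) follows on letting $N\to\infty$.

**Proof of statement (ii).** $1^0$. We obtain the upper bound by a better choice of $w_j$. For $0<\lambda\le1/20$ let $y$ solve
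$$
y'(u)=-\lambda-\big(y(u)-1-\ln y(u)\big),\qquad y(0)=2 .
$$
The solution decreases and reaches $1/2$ at time
$$
T(\lambda)=\int_{1/2}^2\frac{{\rm d}y}{\lambda+y-1-\ln y}.
$$
Put $y(u)=1/2$ for $u>T(\lambda)$.

To estimate $T(\lambda)$, pair the points $y=1\pm x$, $0\le x\le1/2$. By convexity of $t\mapsto1/t$ and the inequality $-\frac12\ln(1-x^2)\le x^2/2+x^4$,
$$
T(\lambda)\ge\int_0^{1/2}\frac{2\,{\rm d}x}{\lambda+x^2/2+x^4}
\ge\int_0^{1/2}\Big(\frac2{\lambda+x^2/2}-8\Big){\rm d}x\ge\pi\sqrt{2/\lambda}-12 .
$$
For large $N$ we can therefore choose $\lambda\le1/20$ with $T(\lambda)=\ln(12N)$, and then
$$
\lambda\ge\frac{2\pi^2}{(\ln N+15)^2}. \tag{7.4}
$$

Let $w_j=j\,y(\ln j)$ for $j\ge1$. We claim that
$$
\Phi_j(q)\le\gamma-\lambda\qquad\text{for all }j\ge1\text{ and }\tfrac1{2N}\le q\le1. \tag{7.5}
$$
For $j=1$ we have $\Phi_1(q)=\ln q-2q+2\le1-\ln2<\gamma-\lambda$.

Let $2\le j\le12N$. Use $\ln q-w_jq\le-1-\ln w_j$, and note that the derivative of $t\,y(\ln t)$ on $(1,12N)$ equals $1-\lambda+\ln y(\ln t)$. Together with (1.2), this gives
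$$
\Phi_j(q)\le\gamma-\lambda-\frac1{2j}+\int_{j-1}^j\big[\ln y(\ln t)-\ln y(\ln j)\big]{\rm d}t .
$$
We have $|y'/y|\le1/2$, because the convex function $\lambda+y/2-1-\ln y$ is negative at $y=1/2$ and at $y=2$. The last integral is thus at most
$$
\frac12\int_{j-1}^j\ln(j/t)\,{\rm d}t\le\frac1{4(j-1)}\le\frac1{2j}.
$$

Finally, if $j>12N$, then $w_j=j/2$, $w_{j-1}=(j-1)/2$ and $jq\ge6$. Hence
$$
\Phi_j(q)\le\gamma+\ln(jq)-\tfrac12jq+\tfrac12\le\gamma+\ln6-\tfrac52<\gamma-\lambda .
$$
This proves (7.5). By (7.3) and Lemma 2,
$$
\mathcal S_N(F)\le(\gamma-\lambda)b+\tfrac12(1-b)\le\gamma-\lambda .
$$
The upper bound in (4.2) now follows from (7.4).

$2^0$. We next construct a distribution with prescribed increments $d_j$. All constants implied by $O(\cdot)$ below are absolute. Let $L=\ln N+20$ and $\omega=\pi/L$. For $0\le u\le\ln N$ put
$$
\rho(u):=\sin^2\big(\omega(u+10)\big),\qquad\varphi(u):=\frac{\rho'(u)}{\rho(u)}=2\omega\cot\big(\omega(u+10)\big).
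$$
With $\Delta(u):=10+\min\{u,\ln N-u\}$ we have $\rho=\sin^2(\omega\Delta)$ and $\omega\Delta\le\pi/2$. Hence
$$
\rho\le\omega^2\Delta^2,\qquad|\varphi|\le\frac2\Delta\le\frac15,\qquad|\varphi'|\le\frac{\pi^2}{2\Delta^2}\le\frac1{20}. \tag{7.6}
$$
The function $g(t):=\ln[\rho(\ln t)/t]$ is decreasing and convex on $[1,N]$, since
$$
g'(t)=-\frac{1-\varphi(\ln t)}t,\qquad g''(t)=\frac{1-\varphi(\ln t)+\varphi'(\ln t)}{t^2}.
$$

Define $d_j:=e^{g(j)}/W$ for $1\le j\le N$, and continue the sequence geometrically with ratio $d_N/d_{N-1}$. Choose $W$ so that $\sum_jd_j=1$. The numbers $q_j:=1-d_{j+1}/d_j$ lie in $(0,1)$, are non-increasing, and are constant for $j\ge N-1$.

Put $v_j:=d_1+\cdots+d_j$. Define $F$ by $1-F(x)=q_j$ on $[v_{j-1},v_j)$ and $F(1)=1$. Then
$$
\int_{v_j}^1(1-F(x))\,{\rm d}x=\sum_{i>j}(d_i-d_{i+1})=d_{j+1}.
$$
By (7.1), the $v_j$ are the optimal rewards for $F$. Since $F$ has an atom at $1$, Lemma 2 with $w\equiv0$ yields
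$$
\mathcal S_\infty(F)=\gamma+\sum_{j=1}^\infty d_j\,(H_{j-1}+\ln q_j-\gamma). \tag{7.7}
$$

$3^0$. It remains to evaluate (7.7). For $j<N$, the formula for $g'$ and (7.6) give
$$
q_j\ge1-\Big(\frac j{j+1}\Big)^{4/5}\ge\frac2{5j},\qquad jq_j=1-\varphi(\ln j)+O(1/j).
$$
Therefore the expression in parentheses in (7.7) equals $\ln(1-\varphi(\ln j))+O(1/j)$ for $j<N$. For $j\ge N$ it is bounded below by an absolute constant. By (7.6),
$$
W\sum_{j\ge N}d_j=\frac{\rho(\ln N)}{Nq_{N-1}}=O(L^{-2}),\qquad\sum_{j<N}\frac{\rho(\ln j)}{j^2}=O(L^{-2}).
$$

If $f=\rho$ or $f=\rho\ln(1-\varphi)$, then the derivative of $f(\ln t)/t$ is $O(\rho(\ln t)/t^2)$. Consequently,
$$
\sum_{j<N}\frac{f(\ln j)}j=\int_0^{\ln N}f(u)\,{\rm d}u+O(L^{-2}).
$$
It follows that $W=L/2+O(1)$ and
$$
\mathcal S_\infty(F)\ge\gamma+\frac1W\int_0^{\ln N}\rho\ln(1-\varphi)\,{\rm d}u-O(L^{-3}).
$$

The reflection $u\mapsto\ln N-u$ preserves $\rho$ and changes the sign of $\varphi$. Also, $\rho\varphi^2=4\omega^2\cos^2(\omega(u+10))$ and $\rho\varphi^4\le16\omega^2/\Delta^2$. Hence
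$$
\int_0^{\ln N}\rho\ln(1-\varphi)\,{\rm d}u=\frac12\int_0^{\ln N}\rho\ln(1-\varphi^2)\,{\rm d}u=-\frac{\pi^2}L+O(L^{-2}).
$$
Finally,
$$
\mathcal S_\infty(F)-\mathcal S_N(F)\le\sum_{n>N}\frac{1-v_n}{n}\le\frac{1-v_N}{Nq_{N-1}}=O(L^{-3}).
$$
Thus $\mathcal S_N(F)\ge\gamma-2\pi^2/L^2-O(L^{-3})$, which completes the proof. ∎

### 7.2 Proof of Theorem 2

**Proof of the upper bounds.** Fix $0<\delta<1/2$ and put $c=\delta/(4k)$. Define
$$
s_{k+1}:=N,\qquad s_j:=\frac2c\ln_2s_{j+1}\quad(j=k,\ldots,2),\qquad s_1:=(1+2\delta)\ln_2s_2 .
$$
For large $N$ we have $1<s_1<\cdots<s_{k+1}$, and
$$
\ln s_1=\ln_{2k+1}N+\ln(1+2\delta)+o(1). \tag{7.8}
$$

We choose a vector $a=a^{(n)}$ for every $n\ge1$. If $n\le s_1$, all its entries equal one. If $n>s_1$, divide $\{1,\ldots,n-1\}$ into $k$ consecutive blocks, of which the last $k-1$ have length $\lceil cn\rceil$. For large $N$ the first block has length at least $(1-\delta)n$. On block $j$ put $a_t=\min\{1,s_j/n\}$.

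For $n>s_1$, the probability that $\tau_a$ continues beyond block $j$ is at most $\alpha_j$, where
$$
\alpha_1:=e^{-(1-\delta)s_1}=(\ln s_2)^{-(1-\delta)(1+2\delta)},\qquad\alpha_j:=e^{-cs_j}=(\ln s_{j+1})^{-2}\quad(j\ge2).
$$
By Lemma 1, it suffices to bound $\sum_{n\le N}K_n(a^{(n)},q)/n$ and $\sum_{n\le N}\bar K_n(a^{(n)},q)/n$ uniformly in $q\in(0,1]$.

If $s_j<nq\le s_{j+1}$, then $a_t<q$ on the first $j$ blocks, so $K_n\le\bar K_n\le\alpha_j$. Since $(1-\delta)(1+2\delta)>1$, the horizons $n\le N$ with $nq>s_1$ contribute at most
$$
\sum_{j=1}^k\alpha_j(1+\ln s_{j+1})=o(1)
$$
to either sum.

The remaining horizons satisfy $n\le m:=\lfloor s_1/q\rfloor$. The kernels are non-negative, so we may include all $n\le m$ even if $m>N$. By (1.2),
$$
\sum_{n=1}^m\frac{1-(1-q)^n}n=H_m+\ln q+\sum_{n>m}\frac{(1-q)^n}n\le\gamma+\ln(s_1+1)+\frac{e^{-s_1}}{s_1}. \tag{7.9}
$$
By (2.1), this bounds the sum of $\bar K_n/n$ over $n\le m$.

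For the other kernel, write $K_n=1-(1-q)^n-\mathbb P\{U_{\tau_a}<q\}$. For $n\le m$,
$$
\mathbb P\{U_{\tau_a}<q\}\ge(1-\alpha_1)\,\frac{nq}{s_1}.
$$
Indeed, if $n\le s_1$ this probability equals $q$. If $n>s_1$, then $U_{\tau_a}$ is uniform on $(0,s_1/n)$ given that stopping occurs in the first block. The bound (7.9) is thus reduced by at least $(1-\alpha_1)mq/s_1\ge(1-\alpha_1)(1-1/s_1)=1-o(1)$. Using (7.8) and letting $\delta\downarrow0$, we obtain both upper bounds in (4.3).

**Proof of the lower bounds.** $1^0$. Let $\xi_t:=-\ln U_t$; these variables are standard exponential. For $h>0$ put $\lfloor x\rfloor_h:=h\lfloor x/h\rfloor$, and let $\lfloor x\rfloor_0:=x$. Define
$$
Y_t:=\lfloor\xi_t\rfloor_h,\qquad Z:=\max_{t\le n}\xi_t,\qquad e_h:=\mathbb EY_1 .
$$
Then $e_0=1$, and $e_h=h/(e^h-1)$ for $h>0$.

**Lemma 3.** *Fix $k\ge1$, $h\ge0$ and $\eta>0$. The following holds for all sufficiently large $n$. Let $\theta_1,\ldots,\theta_{n-1}\in[0,\infty]$ take at most $k$ different values, with $\lfloor\theta_t\rfloor_h=\theta_t$ whenever $\theta_t$ is finite. Put $\theta_n=0$ and $\tau=\min\{t:\xi_t\ge\theta_t\}$. Then*
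$$
\mathbb EY_\tau\le e_h+\lfloor\ln n-\ln_{2k+1}n+\eta\rfloor_h .
$$

*Proof.* By lack of memory, $\mathbb EY_\tau=e_h+\mathbb E\theta_\tau$. Put
$$
\beta_j:=\ln_{2(k-j)+3}n-\eta,\qquad j=1,\ldots,k+1 .
$$
We have to show that $\mathbb E\theta_\tau\le\lfloor\ln n-\beta_1\rfloor_h$. This is clear if no finite threshold exceeds $\ln n-\beta_1$.

Otherwise, at most $k-1$ threshold values remain for the $k$ disjoint intervals
$$
(\ln n-\beta_{j+1},\,\ln n-\beta_j]\subset(0,\infty),\qquad j=1,\ldots,k .
$$
Choose $j$ whose interval contains no threshold. We always have $\theta_\tau\le Z$. Hence, on the event $D:=\{\ln n-\beta_j-1<Z\le\ln n-\beta_j\}$,
$$
Z-\theta_\tau\ge\beta_{j+1}-\beta_j-1\sim\beta_{j+1}.
$$
The quantity $e^{\beta_j}=e^{-\eta}\ln(\beta_{j+1}+\eta)$ tends to infinity and is at most $\ln_2n$. Therefore
$$
\mathbb P(D)=\Big(1-\frac{e^{\beta_j}}n\Big)^n-\Big(1-\frac{e^{\beta_j+1}}n\Big)^n\sim\exp(-e^{\beta_j})\sim\beta_{j+1}^{-e^{-\eta}} .
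$$
It follows that $\mathbb E(Z-\theta_\tau)\ge(1-o(1))\beta_2^{1-e^{-\eta}}$, uniformly in the thresholds. For large $n$ this exceeds $\beta_1+h+1$, because $\beta_1\sim\ln_2\beta_2$. Since $\mathbb EZ=H_n\le\ln n+1$, we conclude that $\mathbb E\theta_\tau\le\ln n-\beta_1-h\le\lfloor\ln n-\beta_1\rfloor_h$. ∎

$2^0$. Put $L=\ln N$, and let $F$ be the distribution of $X_t=(Y_t\wedge L)/L$. We take $h=0$ when $\mathscr T=\mathscr T^k_{\rm s,r}$, and a fixed $h>0$ when $\mathscr T=\mathscr T^k_{\rm s}$.

In both cases every rule in $\mathscr T$ has the same reward as a rule of the form in Lemma 3. For $h=0$ this is the rule $\tau_a$ of Lemma 1, with $\theta_t=-\ln a_t$. For $h>0$ it holds because $X_t$ is a non-decreasing function of the lattice variable $Y_t$. Furthermore,
$$
L\,\mathbb EX_\tau\le\mathbb EY_\tau,\qquad L\,M_n(F)\ge\mathbb E\lfloor Z\rfloor_h-n\,\mathbb E(\xi_1-L)^+=\mathbb E\lfloor Z\rfloor_h-\frac nN .
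$$
Let $G$ be a standard Gumbel variable, so that $\mathbb EG=\gamma$. Since $\mathbb P\{Z\le x\}\le\exp(-ne^{-x})$, the variable $Z$ is stochastically larger than $\ln n+G$.

Put $N_0:=\exp(L/\ln L)$ and $\beta:=\ln_{2k+1}N-2\eta$. Then $\ln_{2k+1}N_0=\ln_{2k+1}N-o(1)$. For large $N$ and $N_0\le n\le N$, Lemma 3 gives
$$
L\,\mathcal A_n(\mathscr T;F)\ge\mathbb E\lfloor\ln n+G\rfloor_h-\lfloor\ln n-\beta\rfloor_h-e_h-\frac nN .
$$
With $R(x):=x-\lfloor x\rfloor_h$, the right-hand side equals
$$
\beta+\gamma-e_h-\frac nN+R(\ln n-\beta)-\mathbb ER(\ln n+G).
$$

If $h=0$, then $R\equiv0$. If $h>0$, then $R$ is periodic with mean $h/2$, and the total variation of $t\mapsto R(\ln t+x)/t$ on $[1,\infty)$ is bounded uniformly in $x$. Comparison with an integral shows that
$$
\sum_{N_0\le n\le N}\frac{R(\ln n+x)}n=\frac h2\ln\frac N{N_0}+O(1)
$$
uniformly in $x$, with a constant depending on $h$. The two terms containing $R$ therefore cancel up to $O(1)$ after summation. Since $\beta=O(\ln_2L)$,
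$$
\mathcal S_N(\mathscr T;F)\ge\frac{\beta+\gamma-e_h}{L}\Big(L-\frac L{\ln L}+O(1)\Big)-O(1/L)=\ln_{2k+1}N+\gamma-e_h-2\eta-o(1).
$$
Here $\eta>0$ is arbitrary, $e_0=1$, and $e_h\to0$ as $h\to\infty$. This proves both lower bounds in (4.3). ∎

### 7.3 Proof of Theorem 3

The conditions of the theorem are unaffected by changing finitely many terms of the sequence, and are preserved when its terms are decreased. For necessity we may therefore assume that $\epsilon_n=\mathcal A_n(\mathscr T;F)$ for all $n$.

Put $m_i:=\mu((2^{-i-1},2^{-i}])$ for $i\ge0$. We use repeatedly that
$$
2^{j-i-1}<nq<2^{j-i+1}\qquad\text{if }\ 2^j\le n<2^{j+1},\quad2^{-i-1}<q\le2^{-i}. \tag{7.10}
$$

**Proof of statement (i).** $1^0$. For necessity take $a_t=1/(n-t+1)$. Then $\tau_a$ is uniform on $\{1,\ldots,n\}$, and
$$
\mathbb P\{U_{\tau_a}\ge q\}=\frac1n\sum_{l=1}^n(1-lq)^+\le\frac1{2nq}.
$$
Thus $K_n(a,q)\le\min\{nq,1/(2nq)\}$. By Lemma 1 and (7.10), $\bar\epsilon_j\le\sum_i2^{1-|i-j|}m_i$. Since $\sum_im_i\le1$, we get $\sum_j\bar\epsilon_j\le6$.

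$2^0$. Sufficiency rests on the following bound.

**Lemma 4.** *If $j\ge1$ and $2^j\le n<2^{j+1}$, then for every $a\in[0,1]^{n-1}$,*
$$
K_n(a,2^{-j})+K_n(a,2^{-j-1})\ge\frac1{100}.
$$

*Proof.* Put $b=2^j$. The left-hand side is the regret of $\tau_a$ when $X_t$ takes the values $1$ and $2$ with probability $1/(2b)$ each, and is zero otherwise. For $t\le b/2$ consider the disjoint events $D_t:=\{X_1=\cdots=X_{t-1}=0,\ X_t=1\}$. Their total probability is
$$
\tfrac12\big[1-(1-1/b)^{b/2}\big]\ge\tfrac12(1-e^{-1/2}).
$$

On $D_t\cap\{\tau_a\le t\}$ the rule loses at least one if a value $2$ appears after time $t$. This has conditional probability at least $1-e^{-1/4}>1/16$. On $D_t\cap\{\tau_a>t\}$ it loses one if all later values are zero. This has conditional probability at least $(1-1/b)^{2b}\ge1/16$. The regret is therefore at least $(1-e^{-1/2})/32>1/100$. ∎

For $J\ge1$ define
$$
\mu:=100\sum_{j\ge J}\bar\epsilon_j\,\big(\delta_{2^{-j}}+\delta_{2^{-j-1}}\big). \tag{7.11}
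$$
If $\sum_j\bar\epsilon_j<\infty$, the total mass of $\mu$ can be made arbitrarily small by taking $J$ large. By Lemmas 1 and 4, the corresponding distribution satisfies $\mathcal A_n(\mathscr T_{\rm all};F)\ge\epsilon_n$ for all $n\ge2^J$.

**Proof of statement (ii).** Write $r(z):=2+\ln(1/z)$. Since $\mathscr T_{\rm s}\subseteq\mathscr T_{\rm s,r}$, it is enough to prove necessity for $\mathscr T_{\rm s}$ and sufficiency for $\mathscr T_{\rm s,r}$.

$1^0$. Let $\epsilon_n=\mathcal A_n(\mathscr T_{\rm s};F)$ with $F\in\mathcal F_{[0,1]}$. Put
$$
\nu_j:=\sum_{i\ge j}2^{j-i+1}m_i,\qquad j\ge0,
$$
and $\nu(I):=\sum_{j\in I}\nu_j$. Then $\nu_j\ge m_j$ and $\sum_j\nu_j\le4$.

For $0<z\le1$, let $\ell(z)$ be the least power of two that is at least $2+\log_2r(z)$. Note that $\ell(z)\le6\log_2r(z)$. Let $\mathcal P(z)$ be the partition of $\{0,1,2,\ldots\}$ into consecutive blocks of $\ell(z)$ elements, and set
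$$
Q(z):=\#\{I\in\mathcal P(z):4\nu(I)>z\}.
$$
We claim that
$$
\mathcal N(z,r(z))\le12\,Q(z). \tag{7.12}
$$

Suppose that $\epsilon_n>z$ and $2^j\le n<2^{j+1}$. Then $n\ge2$. Apply (2.3) with all entries equal to $a=\min\{1,2r(z)/n\}$. If $nq>2r(z)$, then
$$
\bar K_n(a,q)\le(1-a)^{n-1}\le e^{-r(z)}<z/2 .
$$
If $nq\le2r(z)$ and $2^{-i-1}<q\le2^{-i}$, then $i>j-\ell(z)$ by (7.10). Using (2.1), and summing over non-negative indices only, we get
$$
\frac z2<\int_{\{q:\,nq\le2r(z)\}}\min\{1,nq\}\,\mu({\rm d}q)\le\sum_{j-\ell(z)<i<j}m_i+\nu_j\le\sum_{j-\ell(z)<i\le j}\nu_i .
$$
The last range of indices meets at most two blocks of $\mathcal P(z)$. Hence $j$ lies in a block counted by $Q(z)$, or in the block immediately after one. The horizons corresponding to two consecutive blocks lie in an interval whose endpoints have ratio $2^{2\ell(z)}\le r(z)^{12}$. This proves (7.12).

$2^0$. We now integrate (7.12). There are points $1=z_0>z_1>\cdots$ tending to zero such that $\mathcal P(z)$ equals a fixed partition $\mathcal P_l$ on $(z_{l+1},z_l)$. Each block of $\mathcal P_{l+1}$ is a union of blocks of $\mathcal P_l$. Put $T_l:=\sum_{I\in\mathcal P_l}\min\{4\nu(I),z_l\}$. Since $x\mapsto\min\{x,z_{l+1}\}$ is subadditive,
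$$
\int_{z_{l+1}}^{z_l}Q(z)\,{\rm d}z=T_l-\sum_{I\in\mathcal P_l}\min\{4\nu(I),z_{l+1}\}\le T_l-T_{l+1}.
$$
Summing over $l$ gives $\int_0^1Q(z)\,{\rm d}z\le T_0\le16$. Hence (5.1) is necessary.

$3^0$. Conversely, assume (5.1). Then every set $\{n:\epsilon_n>z\}$ is finite, so $\epsilon_n\to0$. For $l\ge9$ and $2^{-l-1}\le z\le2^{-l}$ we have $r(z)\le l$. Consequently,
$$
\mathcal N_l:=\mathcal N(2^{-l},\sqrt l)\le2\,\mathcal N(z,r(z)),
$$
and therefore $\sum_{l\ge9}2^{-l}\mathcal N_l<\infty$.

Cover $\{n:\epsilon_n>2^{-l}\}$ by intervals $[b_{l,i},\sqrt l\,b_{l,i}]$, $1\le i\le\mathcal N_l$. Let $\mu_0$ be the measure (7.11) built from the sequence $\{1/n\}$, with total mass at most $1/3$. Define
$$
\mu:=\mu_0+\frac13\,\delta_{1/2}+6\sum_{l\ge l_0}2^{-l}\sum_{i=1}^{\mathcal N_l}\delta_{1/b_{l,i}},
$$
where $l_0\ge9$ is so large that the total mass is at most one. By Lemma 1, it remains to show that $\int K_n(a,q)\,\mu({\rm d}q)\ge\epsilon_n$ for all large $n$ and every constant $a\in[0,1]$.

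If $\epsilon_n\le1/n$, the term $\mu_0$ suffices. Otherwise choose $l$ with $2^{-l}<\epsilon_n\le2^{1-l}$. Then $l\le1+\log_2n$, and $l\to\infty$ as $n\to\infty$. There are two cases.

Suppose that $a\ge4\sqrt l/n$. By construction, $\mu$ has an atom of mass at least $6\cdot2^{-l}$ at a point $q$ with $1\le nq\le\sqrt l$. Since $q\le a/4$, formula (2.4) gives $K_n(a,q)\ge1-e^{-1}-\frac14>\frac13$. This atom contributes at least $2^{1-l}\ge\epsilon_n$.

Suppose that $a<4\sqrt l/n$. For large $n$ we have $a\le1/4$, and (2.4) gives
$$
K_n(a,\tfrac12)\ge\tfrac14(1-a)^{n-1}\ge\tfrac14e^{-8\sqrt l}.
$$
The atom at $1/2$ contributes at least $e^{-8\sqrt l}/12$, which exceeds $2^{1-l}$ for large $l$. This completes the proof. ∎

### 7.4 Proof of Theorem 4

The representation $X_1=\mu((U_1,1])$ gives
$$
\mathbb EX_1^2=\iint\min\{q,q'\}\,\mu({\rm d}q)\,\mu({\rm d}q'). \tag{7.13}
$$

Let $F\in\mathcal F_\sigma$ and $\epsilon_n=\mathcal A_n(\mathscr T;F)$. With $m_i$ as in Section 7.3, (7.13) implies $\sum_i2^{-i-1}m_i^2\le\mathbb EX_1^2<\infty$. Since $\epsilon_n\le M_n(F)\le\int\min\{1,nq\}\,\mu({\rm d}q)$, it follows from (7.10) that
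$$
2^{-j/2}\bar\epsilon_j\le2\sum_{i\ge0}2^{-|i-j|/2}\,2^{-i/2}m_i .
$$
The right-hand side is the convolution of a summable sequence with a square summable one. Hence $\sum_j2^{-j}\bar\epsilon_j^{\,2}<\infty$.

Conversely, suppose that $y_j:=2^{-j/2}\bar\epsilon_j$ is square summable, and define $\mu$ by (7.11). By (7.13),
$$
\mathbb EX_1^2\le4\cdot10^4\sum_{i,j\ge J}2^{-|i-j|/2}y_iy_j\le24\cdot10^4\sum_{j\ge J}y_j^2 .
$$
This is at most $\sigma^2$ for large $J$, so the corresponding $F$ belongs to $\mathcal F_\sigma$. By Lemmas 1 and 4, $\mathcal A_n(\mathscr T;F)\ge\mathcal A_n(\mathscr T_{\rm all};F)\ge\epsilon_n$ for all $n\ge2^J$. ∎
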